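# On the Effect of Macroscopic Information on the Absolute Motion of a Vehicular Platoon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mesoscopic controller of Mirabilio et al. corrects each gap using signed standard deviations of the gaps and relative speeds ahead. Its effect on actual positions, speeds and accelerations is studied for unsaturated double integrators, in terms of the static gain $g$ of the correction. For all but countably many $g\in(0,1)$, a constant offset of the first follower produces gap errors whose signs form Thue–Morse blocks. For $g\in(0,1]$, suitably tuned manoeuvres of two vehicles are amplified at vehicle $N$ by a factor of order at least $N^{(1+g^2)/2}$. This order is exact when the speed variance is not used. Without macroscopic information the factor is one.

## I. Introduction

Mesoscopic cruise control supplements car following with aggregate information about the traffic ahead. In [1], each vehicle copies the acceleration of its predecessor and adjusts its desired gap by terms of the form *sign of the mean times standard deviation*. The approach has been extended to other spacing policies (see [2]), to disturbances (see [3]) and to asynchronous sampling (see [4]). The String Stability established in this line of work concerns the relative state of consecutive vehicles.

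Small relative errors need not make a formation rigid (see [5]), and String Stability is often required of accelerations or speeds (see [6], [7]). The distinction matters for a standard deviation. One abnormal gap among $i$ contributes about $i^{-1/2}$ to it, which is not summable. Since each vehicle inherits all the corrections made ahead of it, the tail stays in place only if the signs make these corrections cancel. This paper asks whether they do. To our knowledge, the question has not been considered before.

In steady state they cancel to every order. For all but countably many static gains $g\in(0,1)$, a constant offset of the first follower arranges the long and short gaps in Thue–Morse blocks (Theorem 1). The closest results are those of Bettin, Molteni and Sanna [8], who found such blocks in greedy signed harmonic sums, and of Steinerberger [9], who obtained the corresponding cancellation for moment sequences. We borrow their induction on scales. Their step sizes are prescribed, whereas ours depend on the past signs and the current error. This calls for different arguments for the block sums and for the exceptional set.

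In the worst case the corrections add up. For $g\in(0,1]$, tuned manoeuvres of $q$ vehicles, $2\le q\le N/2$, are amplified at the tail by at least a constant times $q(N/q)^{(1+g^2)/2}$ (Theorem 2). This order is exact when the speed variance is not used, and also when $q$ is proportional to $N$. A rapidly alternating correction arrives in antiphase and reinforces the displacement it should remove. The linear version of this effect is familiar in iterative learning control (see [10]).

Section II gives the model and Section III two tools. Section IV states the results, Section V gives examples and Section VI concludes. The longer proofs are in the Appendix.

**Notation.** $\|\cdot\|$ is the essential supremum norm, $f^{(r)}$ is the $r$-th derivative and $\operatorname{sign}0=0$. We write $\mathrm{sq}(\tau)=\operatorname{sign}\sin\pi\tau$. The Thue–Morse blocks are $T_0=(+)$ and $T_{k+1}=(T_k,-T_k)$. The standard deviation $\sigma_i(y)$ of $y_0,\dots,y_i$ is given by
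$$\sigma_i(y)^2=\frac1{i+1}\sum_{j\le i}y_j^2-\Big(\frac1{i+1}\sum_{j\le i}y_j\Big)^2 .$$

## II. Modeling and amplification measures

### A. Platoon modeling

Vehicles $0,\dots,N$ obey $\dot p_i=v_i$, $\dot v_i=u_i$, without saturation. Vehicle $0$ cruises at speed $\bar v$, and $\Delta\bar p$ is the nominal gap. The displacement of vehicle $i$ from its nominal position and its gap error are
$$P_i=p_i-p_0+i\Delta\bar p,\qquad y_i=P_i-P_{i-1},\qquad y_0=0 .$$
Thus $\dot P_i=v_i-\bar v$ and $\ddot P_i=u_i$. The mean of $y_0,\dots,y_i$ is $P_i/(i+1)$, so the macroscopic input of [1] is
$$w_i=A\,\sigma_{i-1}(y)\operatorname{sign}P_{i-1}+B\,\sigma_{i-1}(\dot y)\operatorname{sign}\dot P_{i-1}.\tag{1}$$
In the notation of [1], $A=a\gamma_{\Delta p}\ge0$ and $B=b\gamma_{\Delta v}\ge0$.

Let $D=(\frac d{dt}+\lambda_1)(\frac d{dt}+\lambda_2)$, with $\lambda_1,\lambda_2>0$. With $e_i=y_i+\rho_{1,i}$, the controller of [1] can be rearranged as
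$$D\rho_{1,i}=w_i,\qquad u_i=u_{i-1}-\ddot\rho_{1,i}-(K_{\Delta p}+K_{\Delta v})\dot e_i-(1+K_{\Delta p}K_{\Delta v})e_i .$$
Hence $e_i$ solves a homogeneous linear equation. We start the platoon at equilibrium, so $e_i\equiv0$ and
$$Dy_i=-w_i,\qquad\text{that is,}\qquad y_i=-G*w_i,\tag{2}$$
where $G$ is the impulse response of $D^{-1}$. The function $G$ is nonnegative and unimodal, with
$$G(0)=0,\qquad |\dot G|\le1,\qquad \int G=\frac1{\lambda_1\lambda_2},\qquad \kappa:=\int|\dot G|=2\max G .$$
Since $w_i$ depends only on the vehicles ahead, solutions exist and are unique despite the discontinuities in (1). We set
$$g=\frac A{\lambda_1\lambda_2},\qquad \bar g=g+\kappa B .$$

### B. Amplification measures

Vehicles $1,\dots,q$ move freely and communicate their true accelerations. Vehicles $i>q$ follow (1), (2).

**Definition 1.** A manoeuvre $(P_1,\dots,P_q)$ is *admissible* if, for each $j\le q$, $\dot P_j$ is Lipschitz, $P_j(0)=\dot P_j(0)=0$, and $\|P_j\|,\|\dot P_j\|,\|\ddot P_j\|\le1$.

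**Definition 2.** The position, speed and acceleration gains are
$$\Gamma^{r}_{N,q}=\sup\|P_N^{(r)}\|,\qquad r=0,1,2,$$
where the supremum is over admissible manoeuvres.

The system is odd and homogeneous of degree one, so these gains also apply to arbitrarily small manoeuvres. If $A=B=0$, then $P_N=P_q$ and $\Gamma^r_{N,q}=1$.

## III. Analysis tools

### A. Size of the gap errors

**Lemma 1.** There is $C=C(A,B,\lambda_1,\lambda_2)$ such that every admissible manoeuvre gives
$$\|y_i^{(r)}\|\le C\,(i/q)^{(\bar g^2-1)/2},\qquad i>q,\quad r=0,1,2 .$$

*Proof.* See Appendix A.

For $\bar g<1$, the relative errors therefore decay along the string.

### B. Steady-state recursion

Given constant offsets $\bar P_1,\dots,\bar P_q$, define for $i\ge q$
$$\bar P_{i+1}=\bar P_i-\varepsilon_is_i,\qquad s_i=g\bar\sigma_i,\qquad \bar\sigma_i=\sigma_i(\bar y),\tag{3}$$
where $\bar y_i=\bar P_i-\bar P_{i-1}$ and $\bar P_0=\bar y_0=0$. The *true* recursion has $\varepsilon_i=\operatorname{sign}\bar P_i$. A *forced* recursion uses prescribed signs $\varepsilon_i=\pm1$.

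Throughout, $n=i+1$. Put $\Sigma_i=n\bar\sigma_i^2$ and $\zeta_i=\bar P_i/(n\bar\sigma_i)$. The usual variance update is $\Sigma_{i+1}=\Sigma_i+\frac n{n+1}(\bar y_{i+1}-\bar P_i/n)^2$. For $\varepsilon_i=\pm1$ and $\bar\sigma_i>0$ it gives
$$\frac{\Sigma_{i+1}}{\Sigma_i}=\frac{n+1}{n}\,\frac{\bar\sigma_{i+1}^2}{\bar\sigma_i^2}=1+\frac{(g+\varepsilon_i\zeta_i)^2}{n+1}.\tag{4}$$

**Lemma 2.** Suppose the free vehicles eventually hold the offsets $\bar P_j$, and the true recursion has $\bar P_i\ne0$ for $q\le i<m$. Then $y_i(t)\to\bar y_i$ and $\dot y_i(t)\to0$ for all $i\le m$.

*Proof.* If this holds for the indices below $i$, then $w_i\to A\bar\sigma_{i-1}\varepsilon_{i-1}$. The claim for $i$ follows from (2). ∎

## IV. Absolute motion of the platoon

### A. Cancellation in steady state

No vehicle influences those ahead of it, so the string may be taken infinite.

**Theorem 1.** There is a countable set $\mathcal E\subset(0,1)$ with the following property. Let $g\in(0,1)\setminus\mathcal E$, $B\ge0$ and $\theta=(1-g^2)/2$. Let $q=1$, and let vehicle $1$ eventually hold an offset $\delta\ne0$. Then each $P_i(t)$ converges to a limit $\bar P_i$, and:

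1. $|\bar y_i|\sim K|\delta|\,i^{-\theta}$ for some $K=K(g)>0$.
2. For every $k\ge0$ there is $i_k$ such that $(\operatorname{sign}\bar y_i)_{i>i_k}$ is a concatenation of blocks $\pm T_k$.
3. Along $i\equiv i_k \pmod{2^k}$, one has $\bar P_i=O(i^{-\theta-k})$.

*Proof.* See Appendix B.

Thus $\sum_{i\le N}|\bar y_i|$ grows like $N^{(1+g^2)/2}$, while the signed sum $\bar P_N$ tends to zero.

### B. Accumulation in the worst case

The construction has three stages. First, the free vehicles create a steady state in which a chosen vehicle $m$ sits exactly at its nominal position.

**Lemma 3.** Let $0<g\le1$ and $2\le q\le m$. There are offsets $\bar P_1,\dots,\bar P_{q-1}\in\{0,1\}$ and $\bar P_q\in[0,1)$ whose true recursion satisfies
$$\bar P_i\ne0\ \ (q\le i<m),\qquad \bar P_m=0,\qquad \Sigma_m\ge\frac q4\Big(\frac{m+2}{q+2}\Big)^{g^2}.$$

*Proof.* See Appendix C.

Second, a small additional motion of vehicle $q$ dictates the sign of $P_m$.

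**Lemma 4.** Take the offsets of Lemma 3 and any $h,H,\eta>0$. There are an admissible manoeuvre and a time $t_0$ such that, on $[t_0,t_0+H]$:

- $|y_j-\bar y_j|+|\dot y_j|\le\eta$ for all $j\le m$;
- $\operatorname{sign}P_m(t)=\mathrm{sq}(t/h)$ whenever $|\sin(\pi t/h)|\ge\eta$.

*Proof.* See Appendix D.

Third, this alternating sign drives the remaining vehicles almost in phase.

**Lemma 5.** Let $A>0$. There is $h=h(A,B,\lambda_1,\lambda_2)>0$ with the following property. Let $m<N\le3m$, and let $y_0,\dots,y_m$ be constants with sum zero and sum of squares $\Sigma>0$. Replace $\operatorname{sign}P_m$ in (1) by $\mathrm{sq}(t/h)$, and let $P_i^*$, $m<i\le N$, be the solution of (1), (2) that is bounded on $\mathbb R$. Then $P_i^*$ and $\dot P_i^*$ are nonzero almost everywhere, and
$$\|P_N^{*(r)}\|\ge\frac{h^{2-r}}9\sum_{i=m+1}^NA\sqrt{\Sigma/i},\qquad r=0,1,2 .$$

*Proof.* See Appendix E.

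Together with Lemma 1, these give the main result.

**Theorem 2.** Let $0<g\le1$ and $B\ge0$. There are $c,C>0$, depending only on $A,B,\lambda_1,\lambda_2$, such that for $2\le q\le N/2$ and $r=0,1,2$,
$$c\,q\Big(\frac Nq\Big)^{(1+g^2)/2}\le\Gamma^r_{N,q}\le C\,q\Big(\frac Nq\Big)^{(1+\bar g^2)/2}.$$
In particular, the two bounds have the same order if $B=0$. For every $B\ge0$, the gain $\Gamma^r_{N,\lfloor N/2\rfloor}$ has order exactly $N$.

*Proof.* See Appendix F.

Using only the speed variance does not restore a uniform bound.

**Proposition 1.** If $A=0$ and $B>0$, then $\Gamma^2_{2q,q}\ge c\sqrt q$ for some $c>0$ and all large $q$.

*Proof.* See Appendix G.

**Corollary 1.** Among the tunings with $g\le1$, the acceleration gain is bounded uniformly in $N$ and $q$ if and only if $A=B=0$.

## V. Numerical examples

The parameters of [1] give $A=0.1$, $B=0.5$ and $\lambda_1=\lambda_2=1.5$. Hence $g\approx0.044$ and $\bar g\approx0.290$. With two free vehicles, the error in gap $N$ is $O(N^{-0.458})$. The three gains nevertheless lie between $cN^{0.5}$ and $CN^{0.542}$.

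To illustrate Theorem 1, the table evaluates (3) for $g=1/2$ and $\bar P_1=1$.

| $i$ | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 | 17 |
|---|---|---|---|---|---|---|---|---|---|
| $10^3\bar P_i$ | −1.6 | 188.3 | 5.2 | −172.4 | −0.1 | 167.5 | 4.2 | −155.3 | 0.6 |

Two blocks $-T_2$ are visible. The displacement is small at every second vehicle and smaller still at every fourth.

## VI. Conclusions

Under the hypotheses of Theorems 1 and 2, signed standard deviation feedback cancels to every order in steady state but accumulates in the worst case. This is compatible with String Stability of the relative errors. It shows that such stability does not provide speed or acceleration bounds independent of the platoon length.

The manoeuvres behind Theorem 2 depend on $N$, are finely tuned and use a high frequency. The constants are not optimized, so no claim is made about short platoons or typical traffic. Open cases include the exact exponent for $B>0$ and fixed $q$, the lower bound for $q=1$, the speed gain for $A=0$, and models with actuator lag.

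## Appendix

### A. Proof of Lemma 1

Set $W_j=C_0:=2\max(\lambda_1\lambda_2,1/\kappa)$ for $1\le j\le q$, and $W_j=\|w_j\|$ for $j>q$. In both cases
$$\|y_j\|\le W_j/(\lambda_1\lambda_2),\qquad \|\dot y_j\|\le\kappa W_j .$$
Let $E_i=\sum_{j=1}^iW_j^2$. A standard deviation is at most the root mean square, so (1) gives $W_i^2\le\bar g^2E_{i-1}/i$ for $i>q$. Therefore
$$E_i\le C_0^2\,q\prod_{j=q+1}^i(1+\bar g^2/j)\le C_0^2\,q\,(i/q)^{\bar g^2},$$
and $W_i\le\bar gC_0(i/q)^{(\bar g^2-1)/2}$. This bounds $y_i$ and $\dot y_i$, and (2) then bounds $\ddot y_i$. ∎

### B. Proof of Theorem 1

By symmetry and homogeneity, take $\delta=1$. By Lemma 2, it suffices to study (3) and to show that no $\bar P_i$ vanishes.

**Step 1: general bounds.** Let $g\in[0,1)$, and let the signs $\varepsilon_i=\pm1$ be arbitrary. The sum $M_i=\sum_{j\le i}\bar y_j^2$ satisfies $M_{i+1}\le(1+g^2/n)M_i$. Also, $\Sigma_i$ is nondecreasing and $\Sigma_1=1/2$. Hence
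$$(2n)^{-1/2}\le\bar\sigma_i\le Cn^{-\theta}.\tag{5}$$
Monotonicity of $\Sigma_i$ gives $\bar\sigma_j\le\bar\sigma_i\sqrt{n/(j+1)}$ for $j\le i$. Thus $|\bar P_i|\le1+2n\bar\sigma_i$, and by (4),
$$|\zeta_i|\le3,\qquad \bar\sigma_{i+1}/\bar\sigma_i=1+O(1/n).\tag{6}$$

Now suppose $g>0$ and the true recursion never vanishes. By (5), $\sum s_i=\infty$, so $\bar P_i$ changes sign infinitely often. At a sign change $|\bar P_{i+1}|\le s_i$, and between changes $|\bar P_i|$ decreases. Hence $\bar P_i\to0$.

**Step 2: the exceptional set.** For forced signs, $\bar P_i$ is real analytic in $g\in\mathbb R$, because $\Sigma_i\ge1/2$. It equals $1$ at $g=0$ and depends on finitely many signs. So the true recursion vanishes somewhere for only countably many $g$. We put these in $\mathcal E$.

Next, fix forced signs with bounded partial sums. We claim that $F(g)=\lim_i\bar P_i$ exists and is analytic on $[0,1)$.

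Fix $g_0\in[0,1)$. At $g_0$, (5) and (6) give $\sum|\bar\sigma_{i+1}-\bar\sigma_i|<\infty$. By summation by parts $\bar P_i$ is bounded, so $\zeta_i\to0$.

Choose $0<\eta\le1/4$ with $g_0+2\eta<1$. For complex $g,\zeta_i$ with $|g-g_0|\le\eta$ and $|\zeta_i|\le\eta$, the real part of $(g+\varepsilon_i\zeta_i)^2$ lies in $[-1/4,(g_0+2\eta)^2]$. Define $\bar\sigma_{i+1}/\bar\sigma_i$ from (4) by the principal square root. For some $\beta>0$ and all large $n$,
$$1-\frac3{4n}\le\Big|\frac{\bar\sigma_{i+1}}{\bar\sigma_i}\Big|\le1-\frac\beta n,\qquad\Big|\frac{\bar\sigma_{i+1}}{\bar\sigma_i}-1\Big|\le\frac2n .$$
Start from a large index $I$. As long as $|\zeta_i|\le\eta$, the quantity $n|\bar\sigma_i|$ increases and
$$|\bar\sigma_{i+1}-\bar\sigma_i|\le\frac2\beta\big(|\bar\sigma_i|-|\bar\sigma_{i+1}|\big).$$
Summation by parts then gives, with $C'$ independent of $I$,
$$|\bar P_i-\bar P_j|\le C'|\bar\sigma_j|\quad(I\le j\le i),\qquad|\zeta_i|\le|\zeta_I|+C'/I .$$
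Choose $I$ with $|\zeta_I(g_0)|+C'/I<\eta$. On a small complex neighborhood of $g_0$, the first $I$ steps are holomorphic and this inequality persists. By induction the estimates hold there for all $i\ge I$. Since $|\bar\sigma_j|=O(j^{-\beta})$ uniformly, $\bar P_i$ converges uniformly. This proves the claim.

As $F(0)=1$, the function $F$ has countably many zeros. We add them to $\mathcal E$ for each of the countably many sign sequences that end by repeating one block $T_k$ or $-T_k$ with $k\ge1$. By Step 1, for $g\notin\mathcal E$ the true signs do not end in this way. Fix such a $g$.

**Step 3: block sums.** Put $z=\bar P_i/s_i$ and $\nu=1/n$. Forcing the signs $T_k$ from index $i$ gives
$$\bar P_{i+2^k}=\bar P_i-s_i\Phi_k(z,\nu),\qquad s_{i+2^k}=s_i\Psi_k(z,\nu).$$
By (4),
$$\Phi_0=1,\qquad\Psi_0^2=\frac1{1+\nu}\Big(1+\frac{g^2\nu(1+z\nu)^2}{1+\nu}\Big).$$
Let $z'=(\Phi_k-z)/\Psi_k$ and $\nu'=\nu/(1+2^k\nu)$, where omitted arguments are $(z,\nu)$. Since $T_{k+1}=(T_k,-T_k)$ and the recursion is odd,
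$$\Phi_{k+1}=\Phi_k-\Psi_k\,\Phi_k(z',\nu'),\qquad\Psi_{k+1}=\Psi_k\,\Psi_k(z',\nu').$$
These functions are analytic for bounded $z$ and small $\nu$. We claim that, uniformly for bounded $z$,
$$\Psi_k=1-2^k\theta\nu+O(\nu^2),\qquad\partial_z\Phi_k,\ \partial_z\Psi_k=O(\nu^2),\qquad\Phi_k(0,\nu)=c_k\nu^k(1+O(\nu)),\tag{7}$$
where $c_0=1$ and $c_{k+1}=2^k(\theta+k)c_k>0$.

The case $k=0$ is immediate. The first two assertions pass to $k+1$ by the product and chain rules. For the third, at $z=0$ we have $z'=O(\nu^k)$. Hence, using analyticity,
$$\Phi_k(z',\nu')=\Phi_k(0,\nu')+O(\nu^{k+2})=\Phi_k(0,\nu)\big(1-k2^k\nu+O(\nu^2)\big).$$
So $\Phi_{k+1}(0,\nu)=\Phi_k(0,\nu)\big(2^k(\theta+k)\nu+O(\nu^2)\big)$, which proves (7).

Let $d_k(i)=c_ks_in^{-k}$, and call $i$ *$k$-good* if $|\bar P_i|\le2d_k(i)$. At such an index $z=O(\nu^k)$, so (7) gives
$$s_i\Phi_k(\pm z,\nu)\sim d_k(i),\qquad s_i\Phi_{k+1}(\pm z,\nu)\sim d_{k+1}(i).\tag{8}$$
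By (6), $d_k(i+\ell)\sim d_k(i)$ for fixed $\ell$.

**Step 4: induction on scales, following [8], [9].** We claim that at every large $k$-good index $i$ the true signs begin with $\varepsilon_iT_k$, and that $i+2^k$ is again $k$-good.

The second assertion follows from the first, because (8) gives $|\bar P_{i+2^k}|\le(1+o(1))d_k(i)$. The first is trivial for $k=0$. At a large $(k+1)$-good index we have $|\bar P_i|=o(d_k(i))$. By induction the block $\varepsilon_iT_k$ is executed. By (8) it reverses the sign of $\bar P$, and it ends at a $k$-good index. So $-\varepsilon_iT_k$ follows, which proves the claim.

It remains to find arbitrarily large $k$-good indices. For $k=0$, the sign changes provide them. If they exist for $k$, the signs are eventually a concatenation of blocks $\pm T_k$ starting at $k$-good indices. By Steps 1 and 2, the signs of these blocks are neither eventually constant nor eventually alternating. So they contain $(+,-,-)$ or its negative infinitely often. If $(+,-,-)$ starts at $i$, then $\bar P_i>0$ and
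$$0>\bar P_{i+2^{k+1}}=\bar P_i-(1+o(1))\,d_{k+1}(i).$$
Thus $i+2^{k+1}$ is $(k+1)$-good for large $i$. The opposite pattern is symmetric.

Since $\operatorname{sign}\bar y_{i+1}=-\varepsilon_i$, this proves assertion 2 and, with (5), assertion 3. Finally, all large indices are $0$-good, so $\zeta_i=O(1/n)$. Then (4) gives $\bar\sigma_{i+1}/\bar\sigma_i=1-\theta/n+O(n^{-2})$, which proves assertion 1. ∎

### C. Proof of Lemma 3

For $j<q$, let $\bar P_j=1$ if $j$ is odd and $\bar P_j=0$ if $j$ is even. Let $\bar P_q=\xi\in[0,1]$. Then $|\bar y_j|\le1$ for $j\le q$ and $\bar y_0=0$, so $s_q<1$. Moreover,
$$\Sigma_q\ge\Sigma_{q-1}\ge q-1-1/q\ge q/4 .$$

Force $\varepsilon_i=(-1)^{i-q}$ and put $r_i(\xi)=\varepsilon_i\bar P_i$. These functions are continuous, with $r_q=\xi$ and $r_{i+1}=s_i-r_i$. If $r_i=0$, then (4) gives $s_{i+1}^2/s_i^2\le n(n+2)/(n+1)^2<1$. Hence
$$r_i=0\quad\Longrightarrow\quad r_{i+1}>0>r_{i+2}.\tag{9}$$

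Let $\xi_q=0$. Since $r_{q+1}(0)>0>r_{q+1}(1)$, the function $r_{q+1}$ has a smallest zero $\xi_{q+1}\in(0,1)$.

Suppose that $r_i(\xi_i)=r_{i+1}(\xi_{i+1})=0$, and that $r_q,\dots,r_{i+1}$ are positive strictly between $\xi_i$ and $\xi_{i+1}$. By (9), $r_{i+2}(\xi_i)<0<r_{i+2}(\xi_{i+1})$. Let $\xi_{i+2}$ be the zero of $r_{i+2}$ between these points that is nearest to $\xi_{i+1}$. The hypothesis then holds for $i+1$.

At $\xi=\xi_m$ we have $r_q,\dots,r_{m-1}>0=r_m$. So the forced signs are the true ones before $m$, and $\varepsilon_i\zeta_i>0$ there. By (4) and $g\le1$,
$$\frac{\Sigma_{i+1}}{\Sigma_i}\ge1+\frac{g^2}{i+2}\ge\Big(\frac{i+3}{i+2}\Big)^{g^2}.$$
The product over $q\le i<m$ telescopes to the stated bound. ∎

### D. Proof of Lemma 4

Move the free vehicles slowly to their offsets and hold them. Let $R=\sum_{q<j\le m}(y_j-\bar y_j)$. Let $\chi$ be a smooth cutoff of fixed shape, equal to $1$ on $[t_0,t_0+H]$ and supported in $J=[t_0-1,t_0+H+1]$. For $\delta>0$ and $0<\tau\le1$, modify the motion of vehicle $q$ to $P_q=\bar P_q+f$, where
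$$f(t)=\chi(t)\big[\delta\sin(\pi t/h)-R(t-\tau)\big].$$
Because of the delay, this determines $f$ successively on intervals of length $\tau$. The result is a fixed function of time with Lipschitz derivative. Since $\bar P_m=0$, we have $P_m=f+R$ on $J$.

Put
$$Z(t)=\delta+\sup_{[t_0-2,\,t]}\ \sum_{q<j\le m}\big(|y_j-\bar y_j|+|\dot y_j|\big).$$
By Lemma 2, we can choose $t_0$ so large that $Z(t_0-1)\le2\delta$. The constants below do not depend on $\delta$, $\tau$ or $t_0$.

We have $|f|+|\dot f|\le CZ$. While $Z$ is below a fixed threshold, $P_q,\dots,P_{m-1}$ keep their steady-state signs. The standard deviation is Lipschitz, and the second term of (1) is at most $B\sigma_{i-1}(\dot y)$ in modulus. So (2) gives $|\ddot y_j|\le CZ$ for $q<j\le m$ and $t\ge t_0-2$.

For small $\delta$, Gronwall's inequality now gives $Z\le C_H\delta$ on $J$, so the threshold is never reached. It follows that $f,\dot f,\ddot f$ are $O(\delta)$. Since $0\le\bar P_q<1$, the manoeuvre is admissible and the first assertion holds when $\delta$ is small.

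On $[t_0,t_0+H]$,
$$|P_m(t)-\delta\sin(\pi t/h)|=|R(t)-R(t-\tau)|\le C_H\delta\tau .$$
Taking $\tau<\eta/C_H$ gives the second assertion. ∎

### E. Proof of Lemma 5

Let $\eta=1/100$, and choose $h$ with
$$\frac{(\lambda_1+\lambda_2)h}2+\frac{\lambda_1\lambda_2h^2}4\le\frac\eta4,\qquad Ah^2+2Bh\le\frac\eta4 .$$
In the time $\tau=t/h$, write $y_i=h^2Y_i$ and $P_i^*=h^2X_i$ for $i>m$, with $X_m=0$. Then
$$Y_i''+(\lambda_1+\lambda_2)hY_i'+\lambda_1\lambda_2h^2Y_i=-w_i.\tag{10}$$
Set $\alpha_i=A\sqrt{\Sigma/i}$ and $S_i=\sum_{m<j\le i}\alpha_j$.

Call $f$ *antiperiodic* if $f(\tau+1)=-f(\tau)$. Such a function, if Lipschitz, satisfies
$$\|f\|\le\|f'\|/2.\tag{11}$$
Let $Q$ be the antiperiodic function equal to $\tau(1-\tau)/2$ on $[0,1]$. Then $Q''=-\mathrm{sq}$ and $\|Q\|=1/8$. Also $Q'\ge1/4$ on $[-\frac14,\frac14]$, and $Q\ge3/32$ on $[\frac14,\frac34]$.

Put $\phi_m=0$. We prove by induction on $i>m$ that there are phases $\phi_i$ such that:

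- **(a)** $w_i$ is antiperiodic and $\|w_i-\alpha_i\,\mathrm{sq}(\cdot-\phi_{i-1})\|\le\eta\alpha_i/4$;
- **(b)** $\operatorname{sign}X_i=\mathrm{sq}(\cdot-\phi_i)$ and $|\phi_i-\phi_{i-1}|\le2\eta\alpha_i/S_i$.

Assertion (a) holds for $i=m+1$, since $w_{m+1}=\alpha_{m+1}\mathrm{sq}$. Assume (a) up to $i$ and (b) below $i$.

**Shape of the gaps.** For $m<j\le i$, the unique bounded solution $Y_j$ of (10) is antiperiodic. By (11), $\|Y_j''+w_j\|\le\eta\|Y_j''\|/4$. Hence $\|Y_j''\|\le2\alpha_j$ and
$$Y_j=\alpha_jQ(\cdot-\phi_{j-1})+R_j,\qquad\|R_j''\|\le\eta\alpha_j,\tag{12}$$
with $R_j$ antiperiodic.

**Shape of their sum.** By (b),
$$\sum_{m<j\le i}\alpha_j|\phi_{j-1}-\phi_{i-1}|\le\sum_{m<l<i}S_l|\phi_l-\phi_{l-1}|\le2\eta S_i.\tag{13}$$
Since $Q'$ is $1$-Lipschitz, (11)–(13) give
$$\|X_i'-S_iQ'(\cdot-\phi_{i-1})\|\le\frac{S_i}{40},\qquad\|X_i-S_iQ(\cdot-\phi_{i-1})\|\le\frac{S_i}{80}.\tag{14}$$
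Thus $X_i'\ge S_i/5$ on $\phi_{i-1}+[-\frac14,\frac14]$, and $X_i>0$ on $\phi_{i-1}+[\frac14,\frac34]$. By antiperiodicity, $X_i$ has exactly one zero $\phi_i$ in the first interval, and $\operatorname{sign}X_i=\mathrm{sq}(\cdot-\phi_i)$.

As $X_{i-1}(\phi_{i-1})=0=Q(0)$, we have $|X_i(\phi_{i-1})|=|R_i(\phi_{i-1})|\le\eta\alpha_i/4$. So $|\phi_i-\phi_{i-1}|\le5\eta\alpha_i/(4S_i)$, which proves (b).

**Zeros of the speed.** By (13), the indices $j$ with $|\phi_{j-1}-\phi_{i-1}|\ge1/4$ have total weight $\sum\alpha_j\le8\eta S_i$. By (12), $X_i''\le-(1-17\eta)S_i<0$ almost everywhere on $\phi_{i-1}+[\frac14,\frac34]$. Hence $X_i'$ has finitely many zeros per period.

**The next input.** Let $i<N$. The constant gaps have sum zero, so
$$(i+1)\sigma_i(y)^2=\Sigma+h^4\Big(\sum_{m<j\le i}Y_j^2-\frac{X_i^2}{i+1}\Big),$$
$$(i+1)\sigma_i(\dot y)^2=h^2\Big(\sum_{m<j\le i}Y_j'^2-\frac{X_i'^2}{i+1}\Big).$$
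Both brackets are nonnegative and $1$-periodic, so $w_{i+1}$ is antiperiodic. Moreover, $\|Y_j\|\le\alpha_j/2$, $\|Y_j'\|\le\alpha_j$ and $\sum\alpha_j^2\le A^2\Sigma\log3\le4A^2\Sigma$. Therefore
$$|A\sigma_i(y)-\alpha_{i+1}|\le Ah^2\alpha_{i+1},\qquad B\sigma_i(\dot y)\le2Bh\,\alpha_{i+1}.$$
This gives (a) for $i+1$ and completes the induction.

Finally, (14) gives $\|X_N\|\ge(\frac18-\frac1{80})S_N\ge S_N/9$. By (11), the same lower bound holds for $X_N'$ and $X_N''$. ∎

### F. Proof of Theorem 2

The upper bound follows by summing Lemma 1 in $P_N=P_q+\sum_{i>q}y_i$.

For the lower bound, let $m=\lfloor N/2\rfloor$, so that $q\le m<N\le3m$. Take the offsets of Lemma 3. Take $h$ and $P_i^*$ from Lemma 5, with $\Sigma=\Sigma_m$.

Apply Lemma 4 along a sequence with $H\to\infty$ and $\eta\to0$. Extend each solution by zero to negative times. Shift it by a multiple of $2h$, so that the origin is within $2h$ of the center of $[t_0,t_0+H]$. By Lemma 1, all signals are uniformly bounded.

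Along the sequence, $(y_j,\dot y_j)\to(\bar y_j,0)$ pointwise for $j\le m$, and $\operatorname{sign}P_m\to\mathrm{sq}(\cdot/h)$ almost everywhere. So $w_{m+1}$ converges almost everywhere to its counterpart in Lemma 5. Dominated convergence in (2) gives $(P_{m+1},\dot P_{m+1})\to(P^*_{m+1},\dot P^*_{m+1})$ pointwise.

These limits are nonzero almost everywhere, so the signs in $w_{m+2}$ also converge almost everywhere. Repeating the argument gives $(P_N,\dot P_N)\to(P_N^*,\dot P_N^*)$. Uniform bounds and Lipschitz bounds pass to pointwise limits. Hence
$$\Gamma^r_{N,q}\ge\|P_N^{*(r)}\|\ge\frac{h^{2-r}}9\,(N-m)\,A\sqrt{\Sigma_m/N}.$$
Since $m+2\ge N/2$ and $q+2\le2q$, Lemma 3 gives $\Sigma_m\ge\frac q{16}(N/q)^{g^2}$. With $N-m\ge N/2$, we obtain
$$\Gamma^r_{N,q}\ge\frac{Ah^{2-r}}{72}\,q\Big(\frac Nq\Big)^{(1+g^2)/2}.\qquad∎$$

### G. Proof of Proposition 1

Let $N=2q$ with $q$ large. Put $t_1=\min(\frac12,\frac1{2B})$ and $\tau=\sqrt{t_1/(2Bq)}$. The free vehicles move as follows:

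- on $[0,t_1]$, $\ddot P_j=j/q$;
- on $[t_1,t_1+\tau]$, $\ddot P_j=1$ for odd $j$ and $\ddot P_j=0$ for even $j$;
- afterwards, $\ddot P_j=-1$ until $\dot P_j=0$, and then $P_j$ is held.

This manoeuvre is admissible.

Let $\beta(t)=t_1/q+\max(t-t_1,0)$. On $[0,t_1+\tau]$ we have $|\dot y_j|\le\beta$ for $j\le q$. Since $|\dot G|\le1$ and $B(t_1+\tau)\le1$, induction on $i>q$ gives
$$|\dot y_i(t)|\le B\int_0^t\beta\le\beta(t).$$
Consequently, for $q<i\le N$,
$$|\dot P_i-\dot P_q|\le\frac t2+\frac{Bq}2\max(t-t_1,0)^2 .$$
On $(0,t_1+\tau]$, the right side is less than $\min(t,t_1)\le\dot P_q$. So all the speed signs in (1) are positive there.

For $t\in[t_1+\tau/2,t_1+\tau]$, the entries of each of the $\lfloor q/2\rfloor$ pairs $(\dot y_{2l-1},\dot y_{2l})$ differ by at least $\tau$. Hence $\sigma_{i-1}(\dot y)\ge\tau/4$ for $q<i\le N$, and
$$-D(P_N-P_q)=\sum_{i>q}w_i\ge Bq\tau/4 .$$
The right side is a positive constant times $\sqrt q$. On this interval $P_N-P_q$, its derivative and $\ddot P_q$ are bounded independently of $q$. Therefore $\|\ddot P_N\|\ge c\sqrt q$ for large $q$. ∎
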